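# Exploiting Higher Order Smoothness in Ill-Conditioned Derivative-free Optimization: Minimax Rates under Hessian Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function of $n$ variables with smoothness of order $\beta>2$ is to be minimized from $N$ noisy values taken in a bounded domain. For $\gamma$-strongly convex functions the error $(n^2/N)^{(\beta-1)/\beta}/\gamma$ is known to be optimal when $\gamma$ is not small. We find the minimax error on the ball for all $n\ge2$, $N\ge n^2$ and $\gamma\in[0,1]$, up to a factor $\ln^{1/4}N$, under one more assumption: the Hessian stays within a constant factor of an unknown, arbitrarily ill-conditioned matrix. In the convex case the number of values needed for accuracy $\varepsilon$ is
$$\tilde\Theta\Big(\frac{n^2}{\varepsilon^2}\min\big\{\varepsilon^{-2/\beta},\,n^{1/3}\big\}\Big).$$
If smoothness is measured relative to that matrix, which for $\beta=3$ means quasi-self-concordance, the number is
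$$\tilde\Theta\Big(\frac{n^2}{\varepsilon^2}\min\big\{\varepsilon^{-1/(\beta-1)},\,n^{1/(2\beta-1)}\big\}\Big).$$
We do not determine the minimax error without Hessian stability.

**Keywords:** zeroth-order optimization · one-point feedback · smoothing kernel · minimax rate · quasi-self-concordance

## 1 Introduction

Suppose that a convex function $f$ can be examined only through its values, each corrupted by additive noise. The kernel method of Polyak and Tsybakov [13] converts smoothness of order $\beta>2$ into faster convergence. For $\gamma$-strongly convex $f$, Novitskii and Gasnikov [11], following [1, 5], proved the error bound $\tilde{\mathcal O}\big(n^{2-1/\beta}/(\gamma N^{(\beta-1)/\beta})\big)$. They asked whether the dependence on $n$ and $\gamma$ can be improved.

Put $\nu=n^2/N$. For fixed $\gamma$ the question is settled: the minimax error is of order $\nu^{(\beta-1)/\beta}/\gamma$ [2, 10, 19]. For small $\gamma$ it is not. In the convex case the usual analysis of the kernel method requires $n^2\varepsilon^{-2-2/(\beta-1)}$ values, while the lower bound of [10] is $\min\{n^{5/2}\varepsilon^{-2},n^2\varepsilon^{-2-2/\beta}\}$.

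We answer the question for functions with a *stable Hessian*, that is, $H\preceq\nabla^2f\preceq\chi H$ for a constant $\chi$ and an unknown matrix $H\succeq\gamma I$. The matrix $H$ may be singular. Examples are a well-conditioned function composed with any linear map, and logistic regression with bounded features.

All upper bounds are attained by Algorithm 1. For $P=I$ it is the iteration of [11].

> **Algorithm 1** (Preconditioned kernel method)
>
> **Requires:** kernel $K$, radius $\tau$, matrix $P\succeq I$, step sizes $\alpha_k$, point $x_1\in Q$.
>
> **For** $k=1,\dots,N$:
> 1. Draw $r_k$ uniformly on $[-1,1]$ and $e_k$ uniformly on the unit sphere. Put $d_k=\tau r_kP^{-1/2}e_k$.
> 2. Observe $y_k=f(x_k+d_k)+\xi_k$ and $y'_k=f(x_k-d_k)+\xi'_k$.
> 3. Put $g_k=\frac n{2\tau}(y_k-y_k')K(r_k)P^{1/2}e_k$.
> 4. Let $x_{k+1}$ be the projection of $x_k-\alpha_kP^{-1}g_k$ on $Q$ in the norm $\|\cdot\|_P$.
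>
> **Output:** $\overline x_N=\frac2{N(N+1)}\sum_{k=1}^Nkx_k$.

**Contributions.** The constants of smoothness, stability, Lipschitz continuity and noise are fixed, and queries lie within distance 1 of the feasible set.

1. For Hölder-smooth functions with a stable Hessian we find the minimax error for all $n\ge 2$, $N\ge n^2$ and $\gamma\in[0,1]$. For $N\le n^3$ the same rate holds if the Hessian is only nearly constant, in the relative sense, on balls of radius $\varepsilon^{1/\beta}$.
2. We do the same when smoothness is measured relative to $H$. Here higher order smoothness also lowers the exponent of the dimension. For quasi-self-concordant functions the complexity is $n^2\varepsilon^{-2}\min\{\varepsilon^{-1/2},n^{1/5}\}$.

The bounds match up to constants for $N\le n^3$, and up to $\ln^{1/4}N$ in general. The upper bounds allow noise with non-zero mean. The lower bounds are proved on the ball, with Gaussian noise, for every adaptive method.

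The tables omit logarithms and use $\lambda=\min\{1,\sqrt{n\nu}\}$.

**Table 1.** Optimization error.

| | strongly convex | convex |
|---|---|---|
| this work, stable Hessian (minimax) | $\min\big\{\frac{\nu^{(\beta-1)/\beta}}{\gamma},\ (\frac\nu\gamma)^{\frac\beta{\beta+2}},\ \sqrt{\nu(1+\frac\lambda\gamma)}\big\}$ | $\min\{\nu^{\frac\beta{2\beta+2}},\ n^{1/6}\sqrt\nu\}$ |
| this work, relative smoothness (minimax) | $(\gamma+\lambda)^{\frac1\beta}(\frac\nu\gamma)^{\frac{\beta-1}\beta}$ | $\lambda^{\frac1{2\beta-1}}\nu^{\frac{\beta-1}{2\beta-1}}$ |
| Obozov et al. [12], no smoothness | – | $n^{0.354}\sqrt\nu$ |
| Akhavan et al. [2], see also [10] | $\nu^{\frac{\beta-1}\beta}/\gamma$ | $\nu^{\frac{\beta-1}{2\beta}}$ |
| Novitskii, Gasnikov [11] | $n^{\frac1\beta}\nu^{\frac{\beta-1}\beta}/\gamma$ | $n^{\frac1{2\beta}}\nu^{\frac{\beta-1}{2\beta}}$ |
| $\beta=2$ [1, 7] | $\sqrt{\nu/\gamma}$ | $\nu^{1/3}$ |

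**Table 2.** Number of values, divided by $n^2$.

| | strongly convex, $\gamma\ge\varepsilon$ | convex |
|---|---|---|
| this work, stable Hessian (minimax) | $\min\big\{(\gamma\varepsilon)^{-\frac\beta{\beta-1}},\ \frac1{\gamma\varepsilon^{1+2/\beta}},\ \frac1{\varepsilon^2}+\frac{n^{1/3}}{\gamma^{2/3}\varepsilon^{4/3}}\big\}$ | $\varepsilon^{-2}\min\{\varepsilon^{-2/\beta},n^{1/3}\}$ |
| kernel upper bound [2, 10] | $(\gamma\varepsilon)^{-\frac\beta{\beta-1}}$ | $\varepsilon^{-2-\frac2{\beta-1}}$ |
| lower bound without stability [10] | – | $\varepsilon^{-2}\min\{\varepsilon^{-2/\beta},n^{1/2}\}$ |

**Comments on Table 1 and Table 2.**

1. For a given $\gamma$ the minimax error is the smaller of the two entries in a row of Table 1.
2. The earlier upper bounds do not need stability, whereas ours do. Our lower bounds remain valid for the larger class without stability.
3. For stable Hessians the known bound $\nu^{(\beta-1)/\beta}/\gamma$ is optimal exactly when $\gamma\gtrsim\nu^{1/2-1/\beta}$.
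4. The row $\beta=2$ suggests the rate $(\nu/\gamma)^{(\beta-1)/\beta}$. This rate is unattainable in general under the Hölder condition. Under relative smoothness and $N\le n^3$ it is the correct strongly convex rate.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|u\|_A^2=u^\top Au$, and $B$ for the closed unit ball of $\mathbb R^n$, $n\ge2$. Unless stated otherwise, $e$ is uniform on the unit sphere, $v$ is uniform on $B$, $r$ is uniform on $[-1,1]$, and they are independent. We set $1/0=\infty$.

### 2.2 Problem

Let $Q\subset B$ be convex and compact, and let $x^*$ minimize $f$ on $Q$. Queries are allowed in $U=Q+B$. Let $l$ be the largest integer strictly below $\beta>2$. The function $f$ is $l$ times continuously differentiable near $U$, and on $U$
$$\|\nabla f\|\le G,\qquad \gamma I\preceq H\preceq\nabla^2f \tag{1}$$
for some symmetric matrix $H$. Since $U$ contains a ball of radius 1, (1) implies $H\preceq GI$. A method knows the scalar parameters but not $H$.

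### 2.3 Noise

Let $\mathcal F_k$ be the $\sigma$-field of everything before step $k$. We use the conditional form of the noise assumption of [1, 11].

**Assumption 1.** At every step, $\mathbb E[\xi_k^2|\mathcal F_k]\le\sigma^2$ and $\mathbb E[\xi_k'^2|\mathcal F_k]\le\sigma^2$. The random elements drawn by the method at step $k$ are independent of each other and of $(\mathcal F_k,\xi_k,\xi_k')$.

### 2.4 Higher order smoothness and stability

Let $T_x$ be the Taylor polynomial of $f$ of degree $l$ at $x$. The following conditions are imposed for all $x,z\in U$ and $u\in\mathbb R^n$:
$$|f(z)-T_x(z)|\le L\|z-x\|^\beta, \tag{H}$$
$$\nabla^2f(x)\preceq\chi H, \tag{S}$$
$$\big|u^\top\big(\nabla^2f(z)-\nabla^2T_x(z)\big)u\big|\le L\|z-x\|^{\beta-2}\|u\|_H^2. \tag{R}$$
The class $\mathcal S_\gamma$ is defined by (1), (S) and (H). The class $\mathcal R_\gamma$ is defined by (1), (S) and (R).

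A function is $M$-quasi-self-concordant [4] if $\nabla^2f(z)\preceq \exp(M\|z-x\|)\nabla^2f(x)$. For $\beta=3$, conditions (1) and (R) imply this with $M=L$. Conversely, a $\gamma$-strongly convex, $G$-Lipschitz, $M$-quasi-self-concordant function lies in $\mathcal R_{\gamma\exp(-4M)}$ with $\beta=3$. To see this, take $H=\exp(-4M)\nabla^2f(x^*)$, $\chi=\exp(8M)$ and $L=M\exp(12M)$.

### 2.5 Kernel

We fix a bounded kernel with $\mathbb E[rK(r)]=1$ and $\mathbb E[r^jK(r)]=0$ for $j=2,\dots,l+1$, and put $\kappa=\sup|K|\ge1$. The Legendre kernels of [11, 13], taken one order higher, qualify. For every polynomial $q$ of degree at most $l$ and every vector $w$,
$$\mathbb E[rK(r)\,q(rw)]=q(0). \tag{2}$$

We also consider the local stability condition
$$\nabla^2f(z)\preceq\Big(1+\frac1{2\kappa}\Big)\nabla^2f(x)\quad\text{for }x,z\in U,\ \|z-x\|\le r_0. \tag{LS}$$
The class $\mathcal S_\gamma^{\rm loc}(r_0)$ is defined by (1), (H) and (LS).

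### 2.6 Auxiliary facts

**(F1)** [16, Lemma 9] If $g$ is $G$-Lipschitz on $B$, then $\big(\mathbb E(g(e)-\mathbb Eg(e))^4\big)^{1/2}\le CG^2/n$ with an absolute constant $C$.

**(F2)** [17] Let $X_k$ be symmetric $n\times n$ martingale differences with $\|X_k\|\le R$ and $\|\sum_k\mathbb E[X_k^2|\mathcal F_k]\|\le s$. Then
$$\mathbb P\Big(\big\|\textstyle\sum_kX_k\big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{s+Rt/3}\Big).$$

**(F3)** If $\zeta$ is Gaussian in $\mathbb R^k$ with any mean and covariance $\succeq s^2I$, then $\mathbb P(\|\zeta\|^2\le tks^2)\le(\mathrm et)^{k/2}$. This is the maximum of the density multiplied by the volume of the ball.

**(F4)** Gaussian log-Sobolev inequality [6]: for $\pi=\mathcal N(0,I/m)$ and smooth $p>0$,
$$\mathrm{Ent}_\pi(p)\le\frac1{2m}\int\frac{\|\nabla p\|^2}p\,d\pi.$$

## 3 Theorems

Theorem 1 bounds the error of Algorithm 1, and Theorem 2 constructs the matrix $P$. Theorem 3 is the lower bound. Theorem 4 combines them into the minimax rates.

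In Theorems 1 and 2 the constants $C$ depend only on $\beta$ and the kernel, and
$$\bar\nu=(n^2\sigma^2+nG^2)/N.$$

**Theorem 1.** *Let (1) and Assumption 1 hold. Let $\mu>0$, $\mu\ge\gamma$, $0<\tau\le1/2$, $\theta\ge1$ and*
$$I\preceq P\preceq\frac\theta\mu\big(H+(\mu-\gamma)I\big). \tag{3}$$
*The choice $P=I$, $\theta=1$ always satisfies (3). Algorithm 1 with $\alpha_k=\frac{4\theta}{\mu(k+1)}$ gives*
$$\mathbb E[f(\overline x_N)-f(x^*)]\le\mu-\gamma+C\Big(\frac{\theta\bar\nu}{\mu\tau^2}+b\Big),$$
*where $b$ may be any of the following:*

- *(a) $L^2\tau^{2\beta-2}/\gamma$, under (H);*
- *(b) $\chi L\tau^\beta$, under (H) and (S);*
- *(c) $L\tau^\beta$, under (H) and (LS) with $r_0\ge\tau$;*
- *(d) $\chi^2\Lambda\tau^2$, under (S) and $H\preceq\Lambda P$;*
- *(e) $L^2\Lambda\tau^{2\beta-2}$, under (R) and $H\preceq\Lambda P$.*

*Proof.* **Step 1 (Moments of the estimator).** Put $d=\tau rP^{-1/2}v$, so that $\|d\|\le\tau$. Define
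$$f_\tau(x)=\mathbb E[rK(r)f(x+d)],\qquad\Delta=f_\tau-f.$$
The divergence theorem gives $n\,\mathbb E[g(e)e]=\mathbb E\nabla g(v)$ for smooth $g$. The noise does not affect the mean of $g_k$, because it is independent of $(r_k,e_k)$ and $\mathbb Ee_k=0$. Hence $\mathbb E[g_k|\mathcal F_k]=\nabla f_\tau(x_k)$.

The functions $e\mapsto f(x_k\pm\tau r_kP^{-1/2}e)$ are $G$-Lipschitz and have equal means. By (F1),
$$\mathbb E\big[\|g_k\|_{P^{-1}}^2\big|\mathcal F_k\big]\le\frac{Cn^2}{\tau^2}\Big(\frac{G^2}n+\sigma^2\Big)=\frac{CN\bar\nu}{\tau^2}=:V.$$

**Step 2 (Bias).** Fix $x\in Q$ and put $u=x^*-x$. We prove that
$$\langle\nabla f_\tau(x),x-x^*\rangle\ge f(x)-f(x^*)+\tfrac14\|u\|_H^2-Cb. \tag{4}$$
By (1), $\langle\nabla f(x),x-x^*\rangle\ge f(x)-f(x^*)+\frac12\|u\|_H^2$. So, except in case (c), it is enough to show
$$|\langle\nabla\Delta(x),u\rangle|\le\tfrac14\|u\|_H^2+Cb. \tag{5}$$
By (2),
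$$\nabla\Delta(x)=\mathbb E\big[rK(r)\big(\nabla f(x+d)-\nabla T_x(x+d)\big)\big]. \tag{6}$$
Under (H), identity (2) also gives $|\Delta|\le\kappa L\tau^\beta$ on $Q$.

*Case (a).* Let $z=x+d$. The ball of radius $\tau$ around $z$ lies in $U$, and on it $|T_z-T_x|\le(1+2^\beta)L\tau^\beta$. Markov's inequality for polynomials, applied on lines through $z$, gives
$$\|\nabla f(z)-\nabla T_x(z)\|=\|\nabla(T_z-T_x)(z)\|\le l^2(1+2^\beta)L\tau^{\beta-1}.$$
Now (5) follows from (6), $\gamma\|u\|^2\le\|u\|_H^2$ and Young's inequality.

*Case (b).* Let $q(t)=\Delta(x+tu)$ for $t\in[0,1]$. Then $|q|\le\kappa L\tau^\beta$, and $|q''|\le2\kappa\chi\|u\|_H^2$ by (S). Taylor's formula gives
$$|q'(0)|\le\frac{2\kappa L\tau^\beta}t+\kappa\chi t\|u\|_H^2,\qquad0<t\le1.$$
The choice $t=1/(4\kappa\chi)$ proves (5).

*Case (c).* By (LS), $\nabla^2f(x+d)-\nabla^2f(x)$ lies between $\pm\nabla^2f(x)/(2\kappa)$. Therefore $\nabla^2f_\tau\succeq\frac12\nabla^2f\succeq\frac12H$ on $Q$. The left side of (4) is then at least $f_\tau(x)-f_\tau(x^*)+\frac14\|u\|_H^2$, and the bound on $|\Delta|$ gives (4).

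*Cases (d) and (e).* Here $\|d\|_H^2\le\Lambda\|d\|_P^2\le\Lambda\tau^2$. If a symmetric matrix $A$ lies between $\pm sH$, then $|d^\top Au|\le s\|d\|_H\|u\|_H$. Integration along $[x,x+d]$ gives
$$|\langle\nabla f(x+d)-\nabla f(x),u\rangle|\le\chi\sqrt\Lambda\,\tau\|u\|_H\quad\text{under (S)},$$
$$|\langle\nabla f(x+d)-\nabla T_x(x+d),u\rangle|\le L\sqrt\Lambda\,\tau^{\beta-1}\|u\|_H\quad\text{under (R)}.$$
Since $\mathbb E[rK(r)]=1$, the first bound proves (5) in case (d). Together with (6), the second proves it in case (e).

**Step 3 (Summation).** Since $\|u\|\le2$, condition (3) gives
$$\tfrac14\|u\|_H^2\ge\frac\mu{4\theta}\|u\|_P^2-(\mu-\gamma).$$
Projection does not increase the distance to $x^*$, so
$$\|x_{k+1}-x^*\|_P^2\le\|x_k-x^*\|_P^2-2\alpha_k\langle g_k,x_k-x^*\rangle+\alpha_k^2\|g_k\|_{P^{-1}}^2.$$
Put $s_k=\mathbb E\|x_k-x^*\|_P^2$. Steps 1 and 2 give
$$\mathbb E[f(x_k)-f(x^*)]\le\mu-\gamma+Cb+\frac\mu{8\theta}\big((k-1)s_k-(k+1)s_{k+1}\big)+\frac{2\theta V}{\mu(k+1)}.$$
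As in [9], multiply by $2k/(N(N+1))$ and sum over $k$. The terms with $s_k$ telescope to a non-positive number, and the last terms sum to at most $4\theta V/(\mu N)$. Convexity of $f$ completes the proof. ∎

In cases (b) and (c) the error depends on how well the kernel reproduces the *values* of $f$, which is $\tau^\beta$. The earlier analyses use its accuracy for the gradient, which is $\tau^{\beta-1}$.

Cases (d) and (e) hold with $P=I$ and $\Lambda=G$. The next theorem provides a smaller $\Lambda$.

**Theorem 2.** *Let (1), (S) and Assumption 1 hold, and let $\mu>0$, $\mu\ge\gamma$. From $N$ pairs of values one can compute a matrix $P\succeq I$ such that, with probability at least $1-1/N$, condition (3) holds with $\theta=\chi+3$ and*
$$H\preceq\Lambda P,\qquad\Lambda=\mu+\bar\lambda,\qquad\bar\lambda=C\sqrt{n\bar\nu\ln(2nN)}.$$

*Proof.* **Step 1 (Estimator).** Fix $x_0\in Q$ and put $g(w)=f(x_0+w)$. Let $\bar H$ be the mean of $\nabla^2g$ under the density $\frac{n+2}{2\,\mathrm{vol}B}(1-\|w\|^2)$ on $B$. Then $H\preceq\bar H\preceq\chi H$. Two integrations by parts give
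$$\bar H=(n+2)\big(n\,\mathbb E[g(e)ee^\top]-\mathbb E[g(v)]\,I\big)=n(n+2)\,\mathbb E\big[(g(e)-g(v))ee^\top\big].$$

At step $k$ draw $e_k$, $v_k$ and a uniform sign $\omega_k$. Query $x_0+e_k$ and $x_0+v_k$, in this order if $\omega_k=1$ and in the reverse order otherwise. Put
$$D_k=n(n+2)\,\omega_k(y_k-y_k')=n(n+2)\big(g(e_k)-g(v_k)+\omega_k(\xi_k-\xi_k')\big).$$
Then $\mathbb E[D_ke_ke_k^\top|\mathcal F_k]=\bar H$.

**Step 2 (Second moment).** We have $1-\|v\|\le-\ln\|v\|$, and the right side is exponential with mean $1/n$. Together with (F1), this gives $\big(\mathbb E(g(e)-g(v))^4\big)^{1/2}\le CG^2/n$.

For a unit vector $u$ we have $\mathbb E\langle u,e\rangle^2=1/n$ and $\mathbb E\langle u,e\rangle^4\le3/n^2$. Apply the Cauchy–Schwarz inequality to the first part of $D_k$, and use independence for the noise. We obtain
$$\mathbb E[D_k^2e_ke_k^\top|\mathcal F_k]\preceq sI,\qquad s=Cn^3(\sigma^2+G^2/n)=CnN\bar\nu.$$

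**Step 3 (Clipping).** Put $\ell=\ln(2nN)$ and $R=\sqrt{sN/\ell}$. Let $\tilde D_k$ be $D_k$ clipped to $[-R,R]$, and let $\hat H=\frac1N\sum_k\tilde D_ke_ke_k^\top$.

Since $|D_k-\tilde D_k|\le D_k^2/R$, clipping changes each conditional mean by at most $s/R=\sqrt{s\ell/N}$ in norm. The centered summands have norm at most $2R$, and their total conditional variance is at most $Ns$. By (F2) with $t=4\sqrt{sN\ell}$, with probability at least $1-1/N$,
$$\|\hat H-\bar H\|\le5\sqrt{s\ell/N}=:\bar\lambda.$$

Set $P=I+(\hat H+\bar\lambda I)/\Lambda$ if $\hat H+\bar\lambda I\succeq0$, and $P=I$ otherwise. On the event above, $H\preceq\hat H+\bar\lambda I\preceq\chi H+2\bar\lambda I$. Hence $H\preceq\Lambda P$ and $P\preceq3I+\chi H/\mu$, which implies (3). ∎

For the rest of this section we fix $\beta>2$, $L>0$, $\sigma>0$, $\chi>1$ and $G\ge8$. The constants $c,C,c_0,n_0$ depend only on these numbers and the kernel. We assume $n\ge2$, $N\ge n^2$ and $0\le\gamma\le1$, and recall that
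$$\nu=n^2/N,\qquad\lambda=\min\{1,\sqrt{n\nu}\}.$$

Let $\mathcal E(\mathcal C)$ be the minimax value of $\mathbb E[f(\hat x)-f(x^*)]$ over a class $\mathcal C$, for $Q=B$ and independent $\mathcal N(0,\sigma^2)$ noise. The infimum is over all randomized adaptive methods that observe $N$ values in $U=2B$ and return $\hat x\in B$.

**Theorem 3.** *There are $c_0\in(0,1)$ and $n_0$ with the following property. Let $\mu,\rho,\eta>0$, $\gamma\le\mu\le1$, $h\ge0$ and $\tau=\rho/\sqrt{1+h}$. Suppose that*
$$\eta\le c_0\min\{\mu,\ \mu\rho,\ \sqrt\nu/\tau\} \tag{7}$$
*and*
$$h=0,\qquad\text{or}\qquad n\ge n_0,\quad1\le h\le n,\quad h\mu\le c_0\lambda. \tag{8}$$

- *(a) If $\eta\rho\le c_0\tau^\beta$, then $\mathcal E(\mathcal S_\gamma)\ge c\eta^2/\mu$. The same holds for $\mathcal S_\gamma^{\rm loc}(r_0)$ with any $r_0$.*
- *(b) If $\eta\le c_0\mu\rho\tau^{\beta-2}$, then $\mathcal E(\mathcal R_\gamma)\ge c\eta^2/\mu$.*

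*Proof.* Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi=1$ on $(-\infty,1/2]$ and $\phi=0$ on $[1,\infty)$. Let $m=\lfloor n/2\rfloor$. Draw an $m\times n$ matrix $W$ with independent $\mathcal N(0,1/m)$ entries, and independently draw $a\sim\mathcal N(0,\eta^2I/n)$. Put
$$S=I+hW^\top W,\qquad f(x)=\mu\,x^\top Sx+\langle a,x\rangle\,\phi\big(x^\top Sx/\rho^2\big).$$
Run the method on $f$, and let $z_1,\dots,z_N$ be its queries. Call $z_t$ *active* if $z_t^\top Sz_t<\rho^2$. Only at active queries does the value of $f$ depend on $a$.

**Step 1 (The function belongs to the class).** The standard Gaussian bounds $\mathbb E\|W\|\le1+\sqrt{n/m}$ and $\operatorname{Var}\|W\|\le1/m$ give $\mathbb E\|W\|^2\le9$. So the event
$$\mathcal A=\{\|a\|\le10\eta,\ \|W\|\le30\}$$
has probability at least $0.98$. In this step we assume $\mathcal A$.

The second term of $f$ equals $F(S^{1/2}x/\rho)$, where
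$$F(y)=\langle w,y\rangle\phi(\|y\|^2),\qquad w=\rho S^{-1/2}a,\qquad\|w\|\le10\eta\rho.$$
On the support of $F$, the first two derivatives of $\|y\|^2$ have norm at most 2, and the others vanish. By the product and chain rules, the derivatives of $F$ of order at most $l+1$ have operator norm at most $C\eta\rho$. In particular, the $l$-th derivative is $(\beta-l)$-Hölder with constant $C\eta\rho$. Also $\|S^{1/2}\|/\rho\le30/\tau$. Since $l\ge2$, the quadratic term has no Taylor remainder. We obtain
$$-C(\eta/\rho)S\preceq\nabla^2f-2\mu S\preceq C(\eta/\rho)S,$$
$$|f(z)-T_x(z)|\le C\eta\rho\,\tau^{-\beta}\|z-x\|^\beta,$$
$$\big|u^\top(\nabla^2f(z)-\nabla^2T_x(z))u\big|\le C(\eta/\rho)\,\tau^{2-\beta}\|z-x\|^{\beta-2}\|u\|_S^2.$$

Take $c_0$ small and $H=(2-Cc_0)\mu S\succeq\mu I$. By (7), the first line gives (S), and also (LS) for every $r_0$. The second line gives (H) in case (a). The third gives (R) in case (b). On $2B$,
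$$\|\nabla f\|\le\|a\|+6\mu\|S\|\le7+5400\,h\mu\le8.$$

Finally, $x^*=-S^{-1}a/(2\mu)$ lies in $B$ and satisfies $\|x^*\|_S^2\le\rho^2/4$. The cutoff equals 1 near this point, so $\nabla f(x^*)=0$. Thus $x^*$ is the minimizer.

**Step 2 (Information about $W$).** Suppose $h\ge1$. Fix $a$ and the random seed of the method, and let $p_W(y)$ be the density of the responses. Apply (F4) to $W\mapsto p_W(y)$ and integrate over $y$. The left side becomes the mutual information between $W$ and the responses.

The score $\nabla_W\ln p_W=\sigma^{-2}\sum_t\xi_t\nabla_Wf(z_t)$ is a sum of martingale differences. Since $W$ is independent of $a$ and the seed, averaging over them gives
$$\mathcal I:=I(W;z_1,\dots,z_N)\le\frac1{2m\sigma^2}\sum_{t=1}^N\mathbb E\|\nabla_Wf(z_t)\|_F^2.$$
Here
$$\nabla_Wf(z)=2h\Big(\mu+\rho^{-2}\langle a,z\rangle\,\phi'(z^\top Sz/\rho^2)\Big)Wzz^\top.$$
The factor $\phi'$ vanishes unless $\|z\|\le\rho$, and always $\|z\|\le2$. So the Frobenius norm is at most $8h(\mu+C\|a\|/\rho)\|W\|$. By (7) and (8),
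$$\mathcal I\le CNh^2\mu^2/n\le Cc_0^2n^2. \tag{9}$$

**Step 3 (Active queries are close to a small subspace).** We claim that, with probability at least $3/4$, there is a subspace $Y$ with
$$\dim Y\le n/8,\qquad\sum_{t:\ z_t\text{ active}}\operatorname{dist}(z_t,Y)^2\le50N\tau^2. \tag{10}$$
For $h=0$ take $Y=\{0\}$. Let $h\ge1$. Then an active query satisfies $\|z\|\le\rho$ and $\|Wz\|^2\le2\tau^2$.

Put $k=\lfloor n/8\rfloor$. Call $(t_1,\dots,t_k)\in\{1,\dots,N\}^k$ a *chain* if each $z_{t_i}$ is active and lies at distance at least $7\tau$ from the span of $z_{t_1},\dots,z_{t_{i-1}}$. Let $\Gamma$ be the fraction of tuples that are chains.

Suppose first that $W$ is drawn independently of the queries, and fix a tuple that satisfies the distance conditions. Given $Wz_{t_1},\dots,Wz_{t_{i-1}}$, the vector $Wz_{t_i}$ is Gaussian with covariance $\succeq49\tau^2I/m$. By (F3), its squared norm is at most $2\tau^2$ with conditional probability at most $(2\mathrm e/49)^{m/2}\le\mathrm e^{-m}$. So $\mathbb E\Gamma\le\mathrm e^{-mk}$ under the product law. By Markov's inequality, the event $\mathcal B=\{\Gamma\ge(1+h)^{-k}\}$ has product probability at most
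$$\big((1+n)\mathrm e^{-m}\big)^k\le\mathrm e^{-mk/2}\qquad\text{for }n\ge n_0.$$

Under the true law, data processing and (9) give
$$\mathbb P(\mathcal B)\le\frac{\mathcal I+\ln2}{mk/2}\le\frac14,$$
provided that $c_0$ is small and $n_0$ is large.

Outside $\mathcal B$, some subspace $Y$ spanned by fewer than $k$ queries has at most $N/(1+h)$ active queries at distance $7\tau$ or more from it. Otherwise we could extend a chain, at each of its $k$ positions, in more than $N/(1+h)$ ways. For this $Y$ the sum in (10) is at most $49N\tau^2+N\rho^2/(1+h)=50N\tau^2$.

**Step 4 (The vector $a$ remains uncertain).** Given $W$, the responses are linear in $a$ with Gaussian noise. So, conditionally on $W$, the seed and the responses, $a$ is Gaussian with precision matrix
$$J=\frac n{\eta^2}I+\frac1{\sigma^2}\Sigma,\qquad\Sigma=\sum_t\phi(z_t^\top Sz_t/\rho^2)^2\,z_tz_t^\top.$$

Assume (10). The subspace $\ker W\cap Y^\perp$ has dimension at least $3n/8$, and the compression of $\Sigma$ to it has trace at most $50N\tau^2$. By (7), the number of its eigenvalues above $n\sigma^2/\eta^2$ is at most
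$$\frac{50N\tau^2\eta^2}{n\sigma^2}\le\frac{50c_0^2\,n}{\sigma^2}\le\frac n4.$$
Hence there is a subspace $Z\subset\ker W$ with $\dim Z\ge n/8$ such that, for every unit vector $u\in Z$,
$$u^\top J^{-1}u\ge\frac1{u^\top Ju}\ge\frac{\eta^2}{2n}.$$

Let $\Pi$ be the orthogonal projector on $Z$. Both $\Pi$ and $\hat x$ are fixed by the conditioning. By (F3) with $t=1/100$, we have $\|\Pi(a+2\mu\hat x)\|^2\ge\eta^2/1600$ with conditional probability at least $0.83$.

On $\mathcal A$ we have $\Pi x^*=-\Pi a/(2\mu)$, because $S=I$ on $\ker W$. So, with probability at least $1-0.25-0.17-0.02>1/2$, the function $f$ belongs to the class and
$$f(\hat x)-f(x^*)\ge\frac\mu2\|\Pi(\hat x-x^*)\|^2=\frac{\|\Pi(a+2\mu\hat x)\|^2}{8\mu}\ge\frac{\eta^2}{12800\,\mu}.$$
Therefore some function of the class has expected error at least $\eta^2/(25600\mu)$. ∎

To state the minimax rates, put
$$\Psi=\min\Big\{\frac{\nu^{\frac{\beta-1}\beta}}\gamma,\ \Big(\frac\nu\gamma\Big)^{\frac\beta{\beta+2}},\ \nu^{\frac\beta{2\beta+2}}\Big\},$$
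$$\Phi_p=\min\Big\{(\gamma+\lambda)^{\frac1p}\Big(\frac\nu\gamma\Big)^{\frac{p-1}p},\ \lambda^{\frac1{2p-1}}\nu^{\frac{p-1}{2p-1}}\Big\},\qquad p\ge2.$$

**Theorem 4.** *Fix $\beta>2$, $L,\sigma>0$, $\chi>1$ and $G\ge8$. For all $n\ge2$, $N\ge n^2$ and $\gamma\in[0,1]$,*
$$c\min\{\Psi,\Phi_2\}\le\mathcal E(\mathcal S_\gamma)\le C\min\{\Psi,\ \Phi_2\ln^{1/4}N\},$$
$$c\,\Phi_\beta\le\mathcal E(\mathcal R_\gamma)\le C\,\Phi_\beta\ln^{1/(2\beta)}N.$$
*If $N\le n^3$, the logarithms can be removed and $\min\{\Psi,\Phi_2\}=\Psi$. In that case also $c\Psi\le\mathcal E(\mathcal S_\gamma^{\rm loc}(r_0))\le C\Psi$ for every $r_0\ge\Psi^{1/\beta}$.*

*The upper bounds hold for every convex compact $Q\subset B$ and every noise that satisfies Assumption 1.*

*Proof.* **Step 1 (Properties of the rates).** For $p\ge2$ define
$$\varphi(t)=(t+\lambda)^{1/p}(\nu/t)^{(p-1)/p},$$
which is non-increasing in $t$. Let $\varphi_0$ be the second term in $\Phi_p$. From $\sqrt\nu\le\lambda\le1$ we get $\sqrt\nu\le\varphi_0\le\lambda$ and $\varphi_0\le\varphi(\varphi_0)\le2\varphi_0$. Hence $\mu_p=\max\{\gamma,\varphi_0\}$ satisfies
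$$\sqrt\nu\le\mu_p\le1,\qquad\mu_p-\gamma\le\Phi_p\le\varphi(\mu_p)\le2\Phi_p\le2\mu_p. \tag{11}$$

If $N\le n^3$, then $\lambda=1$ and $\Phi_2\ge\min\{\sqrt{\nu/\gamma},\nu^{1/3}\}\ge\Psi$, because $\beta>2$.

**Step 2 (Upper bound $\Psi$).** Here and in Step 3, each procedure uses $\lfloor N/4\rfloor$ pairs of values, so that $\bar\nu\le C\nu$. Take $P=I$.

If $\Psi$ equals its first term, apply Theorem 1(a) with $\mu=\gamma$ and $2\tau=\nu^{1/(2\beta)}$.

Otherwise take $\mu=\gamma+\Psi$ and $2\tau=\Psi^{1/\beta}$. In both remaining cases $\nu\le\mu\Psi^{1+2/\beta}$. So Theorem 1(b), or Theorem 1(c) for the local class, gives error at most $C\Psi$.

**Step 3 (Upper bounds $\Phi_p$).** Let $p=2$ for $\mathcal S_\gamma$ and $p=\beta$ for $\mathcal R_\gamma$, and take $\mu=\mu_p$.

If $N\le n^3$, take $P=I$ and $\Lambda=G\le C(\mu+\lambda)$. Otherwise take $P$ from Theorem 2, so that $\Lambda\le C(\mu+\lambda)\sqrt{\ln N}$. Set $(2\tau)^{2p}=\nu/(\mu\Lambda)$, which is at most 1.

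Conditionally on a successful choice of $P$, Theorem 1(d) or 1(e) bounds the error by
$$\mu-\gamma+C\Lambda^{1/p}(\nu/\mu)^{(p-1)/p}.$$
An unsuccessful choice adds at most $CG/N\le C\nu\le C\Phi_p$ to the expectation. Now use (11).

**Step 4 (Lower bound for $\mathcal R_\gamma$).** Let $p=\beta$ and $\mu=\mu_\beta$. Take $h=c_0\lambda/\mu$ if this number is at least 1 and $n\ge n_0$. Otherwise take $h=0$.

Since $\lambda\le\sqrt n\,\mu$, condition (8) holds. For the same reason, $\Lambda=(1+h)\mu$ satisfies $c(\mu+\lambda)\le\Lambda\le\mu+\lambda$ in both cases. Set
$$\tau^{2\beta}=\frac\nu{\mu\Lambda}\le1,\qquad\rho=\tau\sqrt{1+h},\qquad\eta=\frac{c_0\sqrt\nu}{2\tau}=\frac{c_0}2\,\mu\rho\,\tau^{\beta-2}.$$
Then
$$\frac{\eta^2}\mu=\frac{c_0^2}4\,\Lambda^{1/\beta}\Big(\frac\nu\mu\Big)^{(\beta-1)/\beta}.$$
By (11), this lies between $c\Phi_\beta$ and $c_0^2\mu$. Hence (7) holds, and Theorem 3(b) gives the bound.

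**Step 5 (Lower bound for $\mathcal S_\gamma$ and $\mathcal S_\gamma^{\rm loc}$).** Put $\psi=\min\{\Psi,\Phi_2\}$. First apply Theorem 3(a) with
$$h=0,\qquad\mu=\max\{\gamma,\nu^{1/2-1/\beta}\},\qquad\rho=\nu^{1/(2\beta)},\qquad\eta=c_0\rho^{\beta-1}.$$
It gives the lower bound $c\min\{\nu^{(\beta-1)/\beta}/\gamma,\sqrt\nu\}$.

Let $c_1=\sqrt{c_0/2}$ and $C_1=\max\{\sqrt2/c_1,n_0^{1/6}\}$. If $\psi\le C_1\sqrt\nu$, this bound is at least $c\psi$.

Suppose that $\psi>C_1\sqrt\nu$. Since $\psi\le(\lambda\nu)^{1/3}\le n^{1/6}\sqrt\nu$, we have $n\ge n_0$. Set
$$\varepsilon=c_1\psi,\quad\mu=\max\{\gamma,\varepsilon\},\quad\rho^2=\frac\varepsilon\mu,\quad1+h=\frac{\varepsilon^2}\nu,\quad\eta=c_0\sqrt{\varepsilon\mu}.$$
Then $1\le h\le n^{1/3}$, $\tau^2=\nu/(\varepsilon\mu)$, and (7) holds. We check the other conditions in two cases.

- If $\mu=\gamma$, the second term of $\Psi$ gives $\mu\varepsilon^{1+2/\beta}\le\nu$. Also $2\nu\le\psi^2\le\nu+\nu\lambda/\gamma$, so $\psi^2\le2\nu\lambda/\gamma$. Hence $h\mu\le\varepsilon^2\gamma/\nu\le c_0\lambda$.
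- If $\mu=\varepsilon$, the third term of $\Psi$ gives $\mu\varepsilon^{1+2/\beta}\le\nu$. Also $h\mu\le\varepsilon^3/\nu\le c_1^3\lambda\le c_0\lambda$.

Thus (8) holds. The inequality $\mu\varepsilon^{1+2/\beta}\le\nu$ means $\varepsilon\le\tau^\beta$, so $\eta\rho=c_0\varepsilon\le c_0\tau^\beta$. Theorem 3(a) gives the lower bound $c\eta^2/\mu\ge c\psi$. ∎

## 4 Discussion and related work

If $H$ were known, Theorem 1(d) with $\mu=\gamma+\sqrt\nu$ and $P=I+H/\mu$ would give error $\mathcal O(\sqrt\nu)$ for every $\gamma$. This is the rate of [15] for well-conditioned problems with $\beta=2$. So everything above $\sqrt\nu$ in Theorem 4 is the cost of not knowing $H$. The number $\lambda$ is the curvature that $N$ values can resolve in all directions at once. It depends on the size of the query domain, and we do not claim these rates for unrestricted queries.

The idea of hiding a signal near an unknown subspace is due to Rajaraman and Han [14]. Loginov et al. [10] used it to prove the lower exponent $2+2/\beta$ for convex functions without stability. They match it when the Hessian is bounded by $\varepsilon^{1-2/\beta}$. Our hard functions are the localized linear perturbations of [19], composed with a random linear map. This preserves stability and leads to different dimension exponents. The use of the log-Sobolev inequality to bound mutual information follows [3]. Step 3 of Theorem 3 replaces the posterior Fisher matrices of [14] by a counting argument.

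The rate given by Theorem 1(a) is that of [2]. We derive it from the Taylor remainder condition of [11] by a classical comparison of Taylor polynomials. Case (b) is an application of Landau's inequality for derivatives. Estimating a Hessian and then sampling on an ellipsoid appears in [18, 20], where the focus is on large $N$. Stability conditions of type (S) come from the analysis of Newton's method [8].

Our results do not settle the Hölder class without any stability condition. The lower bounds apply to it, but the signed kernel can then make $f_\tau$ non-convex in directions where $f$ is nearly flat, and cases (b) and (c) of Theorem 1 are unavailable. We do not know whether $n^2\varepsilon^{-2-2/\beta}$ values suffice for that class. The sharp dependence on $\chi$ is also open.
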